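# Weighted and Signed Ladder Facets for the Multicommodity Disconnecting Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multicommodity disconnecting set is a set of arcs meeting every source-sink path of a directed network. Aneja and Ke stated that every Möbius ladder inequality is a facet of the associated polytope, and left separation open. We show that the statement is false in general and replace it by exact facet theorems for the dominant of the polytope, with an exact condition for passing to the polytope itself. For chordless ladders in which each arc lies on consecutive paths, we determine when the inequality is a facet. If each path also has a private arc, we give explicit weighted facets that imply it. For arbitrary networks and commodities, we determine all nontrivial facets supported on a subnetwork with one undirected cycle. They arise from signed ladders, and for each fixed winding number a class of valid inequalities containing them is separable in polynomial time. For unrestricted Möbius ladders, both facet recognition and separation are NP-complete.

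**Keywords**—Directed multicut, Set covering, Polytope, Facets, Möbius ladder, Separation

## 1. INTRODUCTION

Let $G=(V,A)$ be a loopless directed network with commodities $(s_1,t_1),\dots,(s_q,t_q)$, where $s_i\ne t_i$. A multicommodity disconnecting set (MDS), or directed multicut, is an arc set whose removal leaves no path from any $s_i$ to $t_i$. The MDS problem asks for such a set of minimum capacity.

Aneja and Ke (2007) introduced Möbius ladders for this problem. These are cyclic arrangements of $k$ source-sink paths in which every $r$ consecutive paths overlap. Their main result, Lemma 3, states that the requirement to remove at least $\lceil k/r\rceil$ arcs of the ladder always defines a facet. They knew of no efficient way to find a violated inequality of this kind.

The closest related results concern set covering with circular matrices, which corresponds to a network consisting of one directed cycle. Sassano (1989) showed that the rank inequality of the circulant with $k$ columns and $r$ consecutive ones per row is a facet exactly when $r$ does not divide $k$. Bianchi et al. (2017) described the covering polyhedron of every circular matrix by circuit inequalities, and showed that each nontrivial facet has at most two consecutive coefficient values. Their method comes from Bartholdi et al. (1980) and Eisenbrand et al. (2008); Gijswijt (2005) uses the same structure for integer decomposition. For undirected multicuts, Chimani et al. (2021) give lifting results and facets supported on stars, trees and cycles.

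In this paper we give a counterexample to the Möbius ladder lemma and prove the following results. The first two concern the dominant, and Lemma 1 says exactly when they carry over to the polytope.

- Theorem 1 treats ladders that contain no further source-sink path. The original inequality is a facet when $k\equiv1\pmod r$. When each arc lies on consecutive paths we obtain an exact criterion and, if every path has a private arc, new weighted facets.
- Theorem 2 gives a necessary and sufficient facet condition for signed ladder inequalities. It also shows that they supply all nontrivial facets supported on one cycle with trees attached, for any orientation and any commodities.
- Theorem 3 shows that facet recognition and separation are NP-complete for general Möbius ladders.
- Theorem 4 separates, in any network and for each fixed winding number, a class containing the signed ladder inequalities.

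## 2. AN INTEGER PROGRAMMING FORMULATION AND ITS FACETS

Let $\Omega$ be the set of simple directed paths from a source to its sink. Write $x(X)=\sum_{a\in X}x_a$. With capacities $c$, the problem is

$$\text{Minimize } c^{\mathrm T}x\quad\text{subject to}\quad x(P)\ge1\ \ (P\in\Omega),\qquad x\in\{0,1\}^A. \tag{1}$$

Let $\mathcal P$ be the convex hull of the feasible points, and let $\mathcal D=\mathcal P+\mathbb R^A_+$ be its dominant. As in Aneja and Ke (2007), no path of $\Omega$ consists of a single arc. Then $A$ and all sets $A\setminus\{a\}$ are MDSs, so $\mathcal P$ is full dimensional.

The dominant is the convex hull of the nonnegative integer points satisfying the path inequalities. Since supersets of an MDS are MDSs, $\mathcal P=\mathcal D\cap[0,1]^A$. Thus every facet of $\mathcal P$ other than a bound $x_a\le1$ comes from a facet of $\mathcal D$. We call bounds and path inequalities *trivial*.

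A *cut of* $M\subseteq A$ is a subset of $M$ meeting every path of $\Omega$ contained in $M$. The following lemma is standard; compare Chimani et al. (2021, Section 3).

**Lemma 1.** Let $w\ge0$ have support $M$, and let $w_0>0$. The inequality $w^{\mathrm T}x\ge w_0$ is valid if and only if every cut of $M$ has weight at least $w_0$. If valid, it is a facet of $\mathcal D$ if and only if the incidence vectors of the cuts of weight $w_0$, called *tight*, span $\mathbb R^M$. It is a facet of $\mathcal P$ if and only if, in addition, each arc outside $M$ is omitted by some MDS of weight $w_0$.

**Proof.** The cuts of $M$ are exactly the intersections of MDSs with $M$, which gives the first claim. Since $w_0\neq0$, the face is a facet exactly when its linear span is $\mathbb R^A$. Projection shows that the tight cuts must then span $\mathbb R^M$.

For $\mathcal D$ this suffices, because each unit vector outside $M$ is a ray of the face. For $\mathcal P$, suppose an MDS of weight $w_0$ omits $a\notin M$. Adding $a$ to it shows that the unit vector of $a$ lies in the span. If there is no such MDS, the face satisfies the second equation $x_a=1$. ∎

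In particular, being a facet of $\mathcal D$ depends only on the support and the paths within it. When $M=A$, the conditions for $\mathcal D$ and $\mathcal P$ coincide.

Two examples introduce the inequalities we need.

**Example 1.** Take a directed cycle with arcs $a_i=(v_i,v_{i+1})$, $i\in\mathbb Z_5$. Add pendant arcs $p_i=(s_i,v_i)$ and commodities $(s_i,v_{i+3})$. The paths $p_ia_ia_{i+1}a_{i+2}$ form a Möbius ladder with $k=5$ and $r=3$, whose inequality is $x(A)\ge2$.

Every MDS contains two cycle arcs, or one cycle arc and two pendant arcs, or five pendant arcs. Hence

$$2\sum_i x_{a_i}+\sum_i x_{p_i}\ge4$$

is valid. Adding $\sum_i x_{p_i}\ge0$ and halving gives $x(A)\ge2$, which is therefore not a facet.

This contradicts Lemma 3 of Aneja and Ke (2007). The sets constructed in their proof are only guaranteed to meet $r\lfloor k/r\rfloor+1$ of the $k$ paths.

**Example 2.** Let $1\le\rho<r$. Take a directed path $f_0\cdots f_\rho$ from $u$ to $v$, two new nodes $u',v'$, and arcs $g=(u',v')$, $b=(u',v)$, $b'=(u,v')$. For $j=1,\dots,r$, add pendant arcs $p_j$ into $u$, $a_j$ out of $v$, $p'_j$ into $u'$, and $a'_j$ out of $v'$. Put $p_{r+1}=p_1$. The commodities are the pairs of ends of the following paths.

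- *Forward paths:* $p_jf_0\cdots f_{j-1}$ and $f_j\cdots f_\rho a_j$ for $j\le\rho$; $\ p_jf_0\cdots f_\rho a_j$ for $j>\rho$; and $p'_jga'_j$ for all $j$.
- *Backward paths:* $p'_jba_j$ and $p_{j+1}b'a'_j$ for all $j$.

Let $B$ be the set of pendant arcs. We show after Theorem 2 that

$$x(B)+\rho\Big(x_g+\sum_i x_{f_i}\Big)+(r-\rho)(x_b+x_{b'})\ge2r+\rho \tag{2}$$

is a facet of $\mathcal P$. This network has no directed cycle, and the three coefficient values can be arbitrarily far apart.

We first generalize Example 1. An *interval* is a set of cyclically consecutive elements of $\mathbb Z_k$.

**Definition 1.** Let $k=hr+\rho$ with $h\ge1$ and $0<\rho<r$. Let $P_i$, $i\in\mathbb Z_k$, be distinct paths of $\Omega$, with union $M$. The *trace* of $a\in M$ is $\{i:a\in P_i\}$, and its *load* $\alpha_a$ is the size of its trace. An arc of load 1 is *private*.

We call $M$ a *$(k,r)$-ladder* if all loads are at most $r$ and every interval of length $r$ is the trace of some arc. Arcs with such a trace are *rung arcs*. The ladder is *chordless* if the $P_i$ are the only paths of $\Omega$ contained in $M$.

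In a *Möbius ladder* of Aneja and Ke, the arcs common to any $r$ consecutive paths form a nonempty subpath, which we call a *rung*. The $k$ rungs are arc-disjoint, no other $r$ paths share an arc, and no $P_i$ has a proper subpath in $\Omega$. (We read "common subpath" in terms of arcs, as their validity proof does.) Every Möbius ladder is thus a $(k,r)$-ladder. Its inequality is

$$x(M)\ge h+1. \tag{3}$$

We compare it with the *weighted ladder inequality*

$$\sum_{a\in M}\min(\alpha_a,\rho)\,x_a\ge\rho(h+1), \tag{4}$$

whose validity is a case of mixed-integer rounding (Nemhauser and Wolsey (1990)).

**Lemma 2.** For every $(k,r)$-ladder, (4) is valid and, together with $x\ge0$, implies (3).

**Proof.** Suppose a cut contains $t$ arcs of load at least $\rho$. If $t\ge h+1$, then (4) holds. Otherwise the loads of its remaining arcs sum to at least $k-tr$. Its weight is then at least

$$t\rho+k-tr=\rho(h+1)+(h-t)(r-\rho)\ge\rho(h+1).$$

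The second claim holds because every coefficient of (4) is at most $\rho$. ∎

**Theorem 1.** Let $M$ be a chordless $(k,r)$-ladder.

(a) If every trace contains an interval of length $\rho$, in particular if $\rho=1$, then (3) is a facet of $\mathcal D$.

(b) If every trace is an interval, then (3) is a facet of $\mathcal D$ if and only if every load is at least $\rho$.

(c) Suppose every trace is an interval and every $P_i$ has a private arc. Let $d=\gcd(k,r)$. Then (4) is the sum of $d$ distinct facet inequalities of $\mathcal D$, namely the weighted inequalities of the ladders formed by taking every $d$th path. In particular, (4) is a facet if and only if $d=1$.

**Proof.** By chordlessness, the cuts of $M$ are the arc sets whose traces cover $\mathbb Z_k$. To prove that an inequality is a facet, we take $\lambda\in\mathbb R^M$ orthogonal to all its tight cuts and show that $\lambda=0$.

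(a) Let $I$ be an interval of length $\rho$. Choose $h$ rung arcs whose traces partition $\mathbb Z_k\setminus I$. Adding any arc whose trace contains $I$ gives a tight cut. Hence $\lambda$ is constant on the arcs whose traces contain $I$.

Successive intervals of length $r$ share an interval of length $r-1\ge\rho$, so $\lambda$ is constant on all rung arcs. Some tight cut consists of $h+1$ rung arcs, so this constant is zero. It follows that $\lambda_a=0$ whenever the trace of $a$ contains an interval of length $\rho$.

(b) Sufficiency follows from (a). If $\alpha_a<\rho$, then (4) forces $x_a=0$ whenever (3) holds with equality. The tight cuts then do not span $\mathbb R^M$.

(c) First let $d=1$. The cuts used in (a) are tight for (4), so $\lambda$ vanishes on all arcs of load at least $\rho$. We may therefore assume $\rho\ge2$.

Fix a private arc $p_i$ of each $P_i$. Every partition of $\mathbb Z_k$ into $h$ intervals of length $r$ and $\rho$ singletons gives a tight cut. Take such a partition containing $\{i\}$ and $\{i+1,\dots,i+r\}$. Replace these two parts by $\{i,\dots,i+r-1\}$ and $\{i+r\}$. Comparing the two cuts gives $\lambda_{p_i}=\lambda_{p_{i+r}}$. Since $d=1$, all $\lambda_{p_i}$ are equal, and any one of these cuts shows that they are zero.

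Now let $a$ be any arc of load less than $\rho$. Extend its trace to an interval of length $\rho$ using arcs $p_i$, and cover the complement by $h$ rung arcs. This cut is tight, so $\lambda_a=0$.

Next let $d>1$. For each residue $j$ modulo $d$, the paths $P_i$ with $i\equiv j$ form a $(k/d,r/d)$-ladder with quotient $h$ and remainder $\rho/d$. It has interval traces and private arcs. It is chordless because each omitted path has a private arc. By the coprime case, its weighted inequality is a facet. These $d$ facets have different supports.

The load $\alpha_a^j$ of $a$ in ladder $j$ is $\lfloor\alpha_a/d\rfloor$ or $\lceil\alpha_a/d\rceil$, and these loads sum to $\alpha_a$. Hence

$$\sum_j\min(\alpha^j_a,\rho/d)=\min(\alpha_a,\rho).$$

So the $d$ inequalities sum to (4). Its face lies in two distinct facets and is not a facet. ∎

We now drop chordlessness and generalize Example 2. A *link* $e$ is an arc or a path of $\Omega$. Put $b_e=0$ for an arc and $b_e=1$ for a path, and define the *slack* $z_e(x)=x(e)-b_e$.

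Consider finite multisets $\Gamma^+$ and $\Gamma^-$ of links, called *forward* and *backward*. Write

$$S^{\pm}(x)=\sum_{e\in\Gamma^\pm}z_e(x),\qquad k=\sum_{e\in\Gamma^+}b_e-\sum_{e\in\Gamma^-}b_e .$$

The *net load* of an arc is its number of occurrences in forward links minus its number of occurrences in backward links.

**Lemma 3.** Suppose $r$ divides every net load and $k=hr+\rho$, with $h\in\mathbb Z$ and $0<\rho<r$. Then

$$\rho S^+(x)+(r-\rho)S^-(x)\ge\rho(r-\rho) \tag{5}$$

is valid for $\mathcal D$. The same holds if source-sink walks, with arcs counted by multiplicity, are allowed in place of paths.

**Proof.** At an integer point of $\mathcal D$ we have $S^\pm\ge0$ and $S^+-S^-\equiv-\rho\pmod r$. Hence $S^+\ge r-\rho$ or $S^-\ge\rho$. ∎

This is the usual form of a split cut. It also appears as the change-cycle inequality of periodic timetabling; see Lindner and Masing (2023).

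Let $U$ be a *unicyclic* subnetwork: when directions are ignored, it is connected and has exactly one cycle $C$. Fix an arc $a_0$ of $C$ and traverse $C$ in the direction of $a_0$. Put $\varepsilon_a=1$ or $-1$ according as $a$ is traversed forward or backward, and $\varepsilon_a=0$ off $C$. Let $\beta(x)=\varepsilon^{\mathrm T}x$.

Regard each link contained in $U$ as an edge joining its two ends. A cycle $\Gamma$ of this multigraph, with a direction of traversal, splits into forward links $\Gamma^+$ and backward links $\Gamma^-$. Its net load is a circulation on $U$, so it equals $r\varepsilon$ for an integer $r$, the *winding number*. Consequently

$$S^+(x)-S^-(x)=r\beta(x)-k. \tag{6}$$

**Definition 2.** The cycle $\Gamma$ is a *signed ladder* if $r\ge2$ and $r$ does not divide $k$. We then call (5) its *signed ladder inequality*.

By (6), this inequality is equivalent to each of

$$S^-(x)+\rho\beta(x)\ge\rho(h+1),\qquad S^+(x)\ge(r-\rho)(\beta(x)-h). \tag{7}$$

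The valid inequality of Example 1 arises by traversing the paths forward and the pendant arcs backward. Inequality (2) arises from the listed forward and backward paths, with $k=\rho$ and $h=0$.

To state the facet condition, let $\omega_e=1$ if link $e$ contains $a_0$, and $\omega_e=0$ otherwise. Define two digraphs on the nodes of $U$.

- For every link $e$ of $U$ from $u$ to $v$, the digraph $H_0$ has an arc $(u,v)$ of length $h\omega_e-b_e$. For $e\in\Gamma^+$, it also has the reverse arc with the opposite length.
- The digraph $H_1$ is defined likewise, with $h+1$ in place of $h$ and $\Gamma^-$ in place of $\Gamma^+$.

Let $\Pi_i$ be the partition of the nodes into the connected components formed by the zero-length directed cycles of $H_i$. Nodes on no such cycle are singletons. The *tie graph* is the bipartite multigraph with sides $\Pi_0$ and $\Pi_1$ in which each node of $U$ gives an edge between its two classes. Two parallel edges count as a cycle.

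**Theorem 2.** Let $U$ be a unicyclic subnetwork of any network, with any commodities.

(a) Every nontrivial facet of $\mathcal D$ or $\mathcal P$ with support in $U$ is given by a signed ladder of $U$. In particular, if $G$ is unicyclic, the trivial and signed ladder inequalities describe $\mathcal P$.

(b) A signed ladder of $U$ without backward links gives a facet of $\mathcal D$ if and only if every directed cycle of $H_1$ has positive length.

(c) A signed ladder of $U$ with a backward link gives a facet of $\mathcal D$ if and only if neither $H_0$ nor $H_1$ has a negative directed cycle and the tie graph has exactly one cycle.

When $U$ is a directed cycle, part (a) is Theorem 4.8 of Bianchi et al. (2017). Our proof of that part adapts their argument and that of Eisenbrand et al. (2008).

**Proof.** By Lemma 1 we may assume $G=U$. Let $N$ be its number of nodes, which equals its number of arcs.

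We use three standard facts on systems $y_u-y_v\le\ell(u,v)$; see Schrijver (2003). Such a system is feasible exactly when it has no negative cycle. For integer $\ell$, its solution set is the convex hull of its integer points. If it is feasible, the constraints that are always tight are those on zero-length cycles.

Given $x$, sum it along the spanning tree $U-a_0$ to obtain node potentials $y$, unique up to a constant. For every link $e$ from $u$ to $v$,

$$z_e(x)=y_v-y_u+\omega_e\beta(x)-b_e. \tag{8}$$

Conversely, any potentials and any value of $\beta$ determine $x$. For an integer $j$, let

$$Q_j=\{x:\ \beta(x)=j,\ z_e(x)\ge0\text{ for all links }e\}.$$

By (8), $Q_j$ is the convex hull of its integer points. Hence $Q_j\subseteq\mathcal D$.

(a) Let $x$ satisfy the nonnegativity, path and signed ladder inequalities. We show that $x\in\mathcal D$. This is clear if $\beta(x)$ is an integer, so let $\beta(x)=j+\mu$ with $j$ an integer and $0<\mu<1$.

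We seek potentials $y'$ such that, for every link $e$ from $u$ to $v$,

$$0\le y'_v-y'_u+\mu\big((j+1)\omega_e-b_e\big)\le z_e(x). \tag{9}$$

Since all $z_e(x)\ge0$, the negative cycle criterion reduces to

$$\mu\big((j+1)r-k\big)\le S^+(x) \tag{10}$$

for every cycle of links, in either direction. Fix one, and put $\delta=(j+1)r-k$ and $\rho=k-jr$. There are three cases.

- If $\delta\le0$, then (10) is immediate.
- If $\rho\le0$, then (6) gives $S^+\ge S^+-S^-=\mu\delta-(1-\mu)\rho\ge\mu\delta$.
- If $\delta,\rho>0$, then $r=\delta+\rho\ge2$, and the cycle is a signed ladder with $h=j$. Here (10) is the second inequality of (7).

So $y'$ exists. Let $x'$ be determined by $y'$ and $\beta(x')=\mu(j+1)$. The two sides of (9) give $x'/\mu\in Q_{j+1}$ and $(x-x')/(1-\mu)\in Q_j$. Hence $x\in\mathcal D$.

For (b) and (c), let $F$ be the face defined by (5), and put

$$F_0=Q_h\cap\{S^+=0\},\qquad F_1=Q_{h+1}\cap\{S^-=0\}.$$

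By (6), both sets lie in $F$. By the proof of Lemma 3, an integer point of $F$ has $(S^+,S^-)=(0,\rho)$ or $(r-\rho,0)$, so it lies in $F_0\cup F_1$. Thus $F$ and $F_0\cup F_1$ have the same affine hull.

By (8), $F_i$ is described by the difference constraints of $H_i$. It is nonempty exactly when $H_i$ has no negative cycle. In that case, its direction space is $L_i$ modulo the constant vectors, where $L_i$ consists of the potentials that are constant on each class of $\Pi_i$.

(b) Without backward links, $\beta=h$ gives $S^+=-\rho$, so $F_0$ is empty. Thus $F$ is a facet exactly when $F_1$ has dimension $N-1$. This means that $H_1$ has neither negative nor zero-length cycles.

(c) Since $r>0$, there is also a forward link. If either $F_i$ is empty, then $\beta$ is constant on $F$ and some $z_e$ vanishes on $F$. These two equations are independent by (8), so $F$ is not a facet.

Otherwise $F_0$ and $F_1$ are nonempty and lie in distinct parallel hyperplanes. The space $L_0\cap L_1$ has dimension $\gamma$, the number of components of the tie graph. Therefore

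$$\dim F=1+\big(\dim(L_0+L_1)-1\big)=|\Pi_0|+|\Pi_1|-\gamma .$$

This equals $N-1$ exactly when $N-|\Pi_0|-|\Pi_1|+\gamma=1$. The left side is the cyclomatic number of the tie graph. ∎

Each commodity has at most two paths in $U$. Conditions (b) and (c) can therefore be tested in polynomial time by shortest path computations. The following sufficient condition is often easier to apply by hand.

**Corollary 1.** Let $\Gamma$ be a signed ladder of $U$ with a backward link. Suppose some $x^0\in Q_h$ has zero slack on exactly the links of $\Gamma^+$, and some $x^1\in Q_{h+1}$ has zero slack on exactly the links of $\Gamma^-$, among all links of $U$. Then (5) is a facet of $\mathcal D$.

**Proof.** Both $F_i$ are nonempty, and $\Pi_0,\Pi_1$ are the component partitions of the forests $\Gamma^+,\Gamma^-$. Hence $|\Pi_0|=N-|\Gamma^+|$, $|\Pi_1|=N-|\Gamma^-|$ and $\gamma=N-|\Gamma|+1$. The cyclomatic number of the tie graph is 1. ∎

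We apply this to Example 2.

For $x^0$, give all cycle arcs value zero. List the pendant arcs cyclically as $p_1,a_1,p'_1,a'_1,p_2,\dots$, and break the list between $p_j$ and $a_j$ for each $j\le\rho$. Give each segment the values

$$1,\ t_1,\ 1-t_1,\ \dots,\ t_l,\ 1-t_l,\ 1,\qquad 0<t_1<\dots<t_l<1.$$

Then $\beta=0$, forward paths have length 1, and backward paths are longer.

For $x^1$, give each $f_i$ value $1/(\rho+1)$, and give $g,b,b'$ value zero. For a small $\eta>0$, set

$$x_{a_j}=\frac{j}{\rho+1}+\eta,\quad x_{p_j}=1-\frac{j}{\rho+1}+\eta\quad(j\le\rho),\qquad x_{a_j}=x_{p_j}=\eta\quad(j>\rho).$$

Also set $x_{p'_j}=1-x_{a_j}$ and $x_{a'_j}=1-x_{p_{j+1}}$. Since $\rho<r$, we have $x_{a_j}+x_{p_{j+1}}<1$ for all $j$. Thus $\beta=1$, backward paths have length 1, and forward paths are longer.

In each point, now raise all cycle variables slightly without changing $\beta$. Restore each required equality by lowering one pendant variable on its path. This is possible because the paths concerned have disjoint, nonempty sets of pendant arcs. Corollary 1 then applies. Since (2) has full support, it is a facet of $\mathcal P$.

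## 3. COMPUTATIONAL COMPLEXITY

Theorems 1 and 2 place restrictions on the support. The next theorem shows that no polynomial-time facet criterion covers all Möbius ladders unless P = NP. It also answers the separation question of Aneja and Ke (2007).

**Theorem 3.** The following problems are NP-complete.

(a) Decide whether the inequality of a given Möbius ladder is a facet of $\mathcal P$. Hardness holds even when $r=2$, $G$ is acyclic and $M=A$, so it also holds for $\mathcal D$.

(b) Decide whether a given rational $x^*$ violates some Möbius ladder inequality. Hardness holds even with five commodities and $x^*\in\{0,\frac12\}^A$ satisfying all path inequalities.

**Proof.** For (a), a certificate consists of $|A|$ linearly independent MDS vectors satisfying the equality. For (b), it is the ladder itself, which has $k\le|A|$ because its rungs are disjoint. So both problems are in NP.

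(a) We reduce from 3-SAT. A *gate* is a directed path on four new nodes. Its first and third nodes are *inputs*, and its second and fourth nodes are *outputs*. A *wire* is a two-arc path through a new middle node. Build an acyclic network $W$ with root $v$ as follows.

- Each variable has a gate with both inputs wired from $v$. Its outputs represent its two literals.
- Each clause has two gates. The inputs of the first are wired from the first two literals of the clause. The first input of the second gate is wired from both outputs of the first gate, and its other input is wired from the third literal. The outputs of the second gate are *targets*.

Suppose we delete exactly one arc from each gate. If both inputs of a gate are reached from $v$ through wires, at least one output remains reachable, and either chosen output can be made unreachable. If at most one input is so reached, both outputs can be made unreachable.

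Interpret an unreachable literal node as true. At most one literal of each variable is true, and either can be chosen. Both targets of a clause can be made unreachable exactly when one of its literals is true. Hence the formula is satisfiable if and only if some such deletion disconnects all targets from $v$.

We embed $W$ in a Möbius ladder. List its gates and its individual wire arcs as $I_1,\dots,I_l$. Each $I_j$ is the only path in $W$ between its ends.

Let $k=4l+7$ and define rungs $R_0,\dots,R_{k-1}$ as follows. Put $R_0=(u,u')$ and $R_1=(u',v)$, with $u,u'$ new. If $I_j$ is a gate, put $R_{4j+2}=I_j$. Every other rung is a single arc on two new nodes.

Write $X\Rightarrow Y$ for the path consisting of $X$, a new connecting arc, and $Y$. Let $a^*$ be an arc from a new node into $u$. Set

$$P_0=a^*R_0R_1,\qquad P_1=(R_2\Rightarrow R_1),\qquad P_{k-1}=(R_{k-1}\Rightarrow R_0),$$

$$P_{i-1}=(R_i\Rightarrow R_{i-1}),\qquad P_i=(R_i\Rightarrow R_{i+1})\qquad(i=3,5,\dots,k-2).$$

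If $I_j$ is a wire arc, replace $P_{4j+2}$ by $P_{4j+2}\Rightarrow I_j$. Let $G$ be the union of these paths; it is acyclic and contains $W$. The commodities are the pairs of ends of the $P_i$, together with $(u,t)$ for every target $t$.

Outside $W$, only the heads of $R_3,R_5,\dots,R_{k-2}$ have two outgoing arcs. At each of them, one branch leads to a dead end at the head of some $R_{4j}$, $j\ge1$. No arc leaves $W$. If $P_i$ ends in $W$, it either ends on entering at $v$, or enters at the start of some $I_j$ and ends at its last node. Consequently $P_i$ is the unique path of its commodity.

Every other path of $\Omega$ starts with $R_0R_1$ and continues in $W$, so it is not a subpath of any $P_i$. The arcs of $R_i$ have trace $\{i-1,i\}$, and all other arcs are private. Thus $G$ is a Möbius ladder with $r=2$.

An arc set that meets all $P_i$ and avoids $a^*$ contains $R_0$ or $R_1$, so it is an MDS. The argument of Theorem 1(a), applied to the arcs other than $a^*$, therefore shows that the tight cuts avoiding $a^*$ span $\{x:x_{a^*}=0\}$. So (3) is a facet exactly when some tight cut contains $a^*$.

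The other $(k-1)/2$ arcs of such a cut must have traces that partition $\{1,\dots,k-1\}$ into pairs. They consist of exactly one arc from each of $R_2,R_4,\dots,R_{k-1}$. Such a set, with $a^*$ added, is an MDS exactly when its gate arcs disconnect all targets from $v$. This proves (a).

(b) It is NP-complete to decide whether a digraph has arc-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ (Fortune et al. (1980), with the usual splitting of nodes). We may assume that these four nodes are distinct, that no arc enters $u_1$ or $u_2$, and that no arc leaves $v_1$ or $v_2$.

Add nodes $s,s',s'',t,t'$, arcs $(u_2,v_1)$ and $(s,v_2)$, and arcs

$$e_1=(s,u_1),\quad e_2=(v_1,t),\quad e_3=(s',u_2),\quad e_4=(v_2,t'),\quad e_5=(s'',s).$$

Commodities $1,\dots,5$ are $(s,t)$, $(s',t)$, $(s',t')$, $(s'',t')$ and $(s'',u_1)$. Let $x^*$ be $\frac12$ on the arcs $e_i$ and zero elsewhere. Every path of commodity $i$ contains $e_i$ and $e_{i+1}$, with indices modulo 5. Hence $x^*$ satisfies the path inequalities.

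If the two disjoint paths exist, use them for commodities 1 and 3. Route commodity 2 through $(u_2,v_1)$, commodity 4 through $(s,v_2)$, and commodity 5 along $e_5e_1$. This gives a Möbius ladder with $k=5$, $r=2$ and $x^*(M)=\frac52<3$.

Conversely, consider a violated Möbius ladder. Suppose it uses no path of some commodity $j$. The pairs $\{e_i,e_{i+1}\}$, $i\ne j$, form a bipartite graph on the five arcs $e_i$. Each of its two colour classes meets every path of the ladder, so each has at least $\lceil k/r\rceil$ arcs in $M$. Then $x^*(M)\ge\lceil k/r\rceil$, a contradiction.

Thus all five commodities occur, $x^*(M)=\frac52$, and $k>2r$. The only path of commodity 5 has two arcs and must contain $r$ disjoint rungs, so $r=2$. Counting the loads of the $e_i$ gives $2k\le10$, so $k=5$.

The paths of commodities $i$ and $i+1$ share an arc and are therefore consecutive. Hence those of commodities 1 and 3 are not consecutive, and are arc-disjoint. They contain the two required paths of the original digraph. ∎

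Part (b) does not rule out separating a larger class of valid inequalities. Caprara and Fischetti (1996) use this approach for cuts with multipliers $0$ and $\frac12$. We use it for signed ladders of any fixed winding number, although $G$ may have exponentially many paths and unicyclic subnetworks.

Write the letter $a$ for a forward traversal of arc $a$, and $a^{-1}$ for a backward traversal. A word is *reduced* by repeatedly cancelling adjacent inverse letters. The idea is to search for a cheap closed walk whose word reduces to an $r$th power. We handle cancellation by a weighted form of the automaton construction of Benois (1969).

Let $x^*\ge0$ satisfy the path inequalities. Discard commodities with no path, and let $d_i(v)$ be the $x^*$-distance from $s_i$ to $v$.

**Algorithm 1.** Perform the following steps for each $\rho=1,\dots,r-1$.

*Step* 1. Build a digraph of states. A state consists of a node, a mode in $\{0,\pm1,\dots,\pm q\}$, and a counter in $\mathbb Z_r$. In modes $\pm i$, use only nodes reachable from $s_i$. For each arc $a=(u,v)$ and each commodity $i$, the forward transitions are as follows.

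| From (node, mode) | To | Letter | Weight | Counter change |
|---|---|---|---|---|
| $(u,0)$ | $(v,0)$ | $a$ | $x^*_a$ | $0$ |
| $(s_i,0)$ | $(s_i,i)$ | none | $0$ | $0$ |
| $(u,i)$ | $(v,i)$ | $a$ | $d_i(u)+x^*_a-d_i(v)$ | $0$ |
| $(t_i,i)$ | $(t_i,0)$ | none | $d_i(t_i)-1$ | $+1$ |

A forward transition costs $\rho$ times its weight. Each has a backward copy, obtained by reversing it, replacing mode $i$ by $-i$, inverting the letter and negating the counter change. The copy costs $r-\rho$ times the weight. All costs are nonnegative.

*Step* 2. For all states $p,p'$ and each letter $\ell$, compute the least cost $D_\ell(p,p')$ of a walk from $p$ to $p'$ whose word reduces to $\ell$.

*Step* 3. Form a digraph on the $r$-tuples of states. The arc from $(p_1,\dots,p_r)$ to $(p'_1,\dots,p'_r)$ has cost $\min_\ell\sum_jD_\ell(p_j,p'_j)$. For every tuple, find a shortest path to $(p_2,\dots,p_r,p_1^+)$, where $p_1^+$ is $p_1$ with its counter increased by $\rho$.

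*Step* 4. If one of these paths costs less than $\rho(r-\rho)$, concatenate its $r$ coordinate walks and output (5) for the links they traverse.

**Theorem 4.** Fix $r\ge2$. For any network and any rational $x^*\ge0$ satisfying the path inequalities, Algorithm 1 runs in polynomial time. Every inequality it outputs is valid for $\mathcal D$ and violated by $x^*$. It outputs one whenever $x^*$ violates a signed ladder inequality of winding number $r$ in some unicyclic subnetwork.

**Proof.** An excursion from mode 0 through mode $i$ traces an $(s_i,t_i)$-walk $P$. Its weights telescope to $x^*(P)-1$, and it raises the counter by 1. An excursion through mode $-i$ traces such a walk backward and lowers the counter by 1. A closed sequence of links therefore corresponds to a state walk of cost $\rho S^+(x^*)+(r-\rho)S^-(x^*)$ and counter change $k$.

Suppose Step 4 succeeds. The concatenated walk runs from $p_1$ to $p_1^+$. It is closed when the counter is ignored, and it visits mode 0 because the counter changes. It therefore decomposes cyclically into arcs and source-sink walks, with $k\equiv\rho\pmod r$. The words of the $r$ coordinate walks have the same reduction, so every net load is divisible by $r$. Lemma 3 gives validity, and the cost bound gives violation.

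Conversely, take a violated signed ladder of winding number $r$ in a unicyclic subnetwork with cycle $C$. Expand its links into arcs, and start the resulting closed walk at a node of $C$. After cancellation the walk cannot enter a pendant tree. Its word thus reduces to $\zeta^r$, where $\zeta$ is the word of one turn around $C$.

Between successive surviving letters, the original word reduces to the empty word. We can therefore cut the state walk into $r|C|$ pieces that reduce to the successive letters of $\zeta^r$. Running the $r$ turns in parallel gives a walk of the kind sought in Step 3, with cost less than $\rho(r-\rho)$.

It remains to bound the time. There are at most $r|V|(2q+1)$ states, so Step 3 is polynomial for fixed $r$. For Step 2, first consider walks whose word reduces to the empty word. They are generated from empty walks and letterless transitions by two operations: concatenation, and enclosure between transitions with inverse letters.

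This is a context-free grammar of polynomial size, with one nonterminal for each pair of states and with nonnegative additive costs. The algorithm of Knuth (1977) finds the least cost for every nonterminal of such a grammar, deriving each from previously settled ones, in polynomially many operations. Then $D_\ell$ is obtained by placing one $\ell$-transition between two such walks.

The walks may be long, so we store only the number of uses of each transition. Each settled walk is built from at most two earlier walks and two transitions. These counts therefore have polynomial bit length, and they determine (5). ∎

## 4. CONCLUSIONS

Möbius ladder inequalities can fail to be facets because an arc lies on fewer than $k \bmod r$ paths, or because the ladder contains further source-sink paths. For chordless ladders with interval traces, the first is the only obstruction for the dominant. When every path also has a private arc, weighted ladder facets replace the original inequality. The second obstruction makes facet recognition NP-complete in general. On unicyclic supports, however, signed ladders give all nontrivial facets, and shortest path computations identify those that are facets of the dominant.

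Our results are theoretical, and we have not tested the new inequalities in branch-and-cut. The running time of Algorithm 1 is exponential in $r$. We do not know whether a class containing the signed ladder inequalities of all winding numbers can be separated in polynomial time in arbitrary networks.
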